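# Wedge Sampling at the Sharp Threshold: Exact Tensor Completion with No Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wedge sampling model of Luo, Ma, Stephan and Zhu, a tensor of side $n$ is observed through uniformly random entries and through random pairs of entries on a common fiber. They prove weak recovery from $O(n\log n)$ entries, and exact recovery from $O(n\log^5 n)$ entries for well-conditioned symmetric third-order tensors with nearly orthogonal factors. We treat all $(\mu_1,\mu_2)$-incoherent tensors of any fixed order $k$ and multilinear rank $r$, with no assumption on their singular values. A polynomial-time algorithm recovers such a tensor exactly from $O(n)$ wedges and $(1+\varepsilon)\mu_2rn\log n$ uniform entries. With $N\ge Cn$ entries in total, its relative squared error is at most $\exp(-(1-\varepsilon)N/(\mu_2rn))$. For $1<\mu_2\le\mu_1^{k-1}$, no estimator improves the threshold or the exponent, however the budget is split between wedges and uniform entries. A second algorithm handles growing rank and lowers the rank dependence for third-order tensors from $r^4$ to $r^2$.

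## 1 Introduction

An incoherent $n\times n$ matrix of rank $r$ can be completed from order $rn\log n$ uniformly sampled entries. A coupon collector argument shows that this many are needed [2], and efficient algorithms now attain this order for every condition number [3, 4]. We show that a few paired observations lead to the same picture for tensors, down to the leading constant.

**Uniform sampling.** A generic tensor of fixed order $k$ and fixed canonical polyadic (CP) rank is determined by $(1+o(1))n\log n$ uniform entries [8]. The standard polynomial-time guarantees for incoherent tensors require about $n^{k/2}$ entries [5, 6, 7]. Barak and Moitra [5] relate this barrier, in the noisy case, to refuting random constraint satisfaction problems.

**Wedge sampling.** Luo, Ma, Stephan and Zhu [1] avoid the barrier by also sampling *wedges*, which are pairs of entries in one column of an unfolding. Their main theorem has two parts. A spectral method reaches any fixed relative error from $O(\kappa^4\mu_1\mu_2r^2n\log n)$ wedges and a few uniform entries, where $\kappa$ is the condition number [1, Theorem 8]. Gradient descent converges to the tensor from

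$$O(\kappa_{\rm CP}^6\,\mu^5r^4\,n\log^5n)\tag{1}$$

entries [1, Theorem 9]. The second result requires a symmetric third-order tensor whose unit CP factors have squared entries and pairwise inner products at most $\mu/n$. Here $\kappa_{\rm CP}$ is the ratio of the extreme CP weights. We know of no stronger guarantee in this model.

**Other sampling schemes and related settings.** Nearly linear budgets are also possible with adaptive queries [9], with designs that read whole fibers [10, 11] or concentrate on a few slices [26], and with side information [12]. Such designs can escape the coupon collector obstruction. All our bounds, upper and lower, concern the model of [1].

### 1.1 Our approach

**The cost of using wedges once.** Let $A$ be an unfolding. Wedges estimate $AA^\top$ with an error proportional to $\|A\|^2$, which hides the small singular values. This causes the factor $\kappa^4$ in [1].

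**Applying wedges to the residual.** Suppose $X$ approximates $A$, and put $R=A-X$. Then

$$AA^\top=XX^\top+XR^\top+RX^\top+RR^\top .$$

The first term is known, the next two can be estimated from uniform entries, and only the last needs wedges. The wedge error now scales with the square of the residual. We show that one set of $O(n)$ wedges works for every residual that the iteration can produce, so the same sample resolves singular values of all sizes.

**The source of the logarithm.** If a nonzero vector in the row space of $A$ vanishes at every observed position of some row, it can be added to that row unnoticed. This turns out to be the only obstruction to exact recovery. Its probability determines both the threshold and the error exponent.

**Theorem 1 (informal).** *Fix $\varepsilon>0$, the order $k$, the multilinear rank $r$ and the incoherence parameters $\mu_1,\mu_2$. For tensors of arbitrary condition number, one polynomial-time algorithm achieves the following with high probability.*

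1. *(Weak recovery.) From $N\ge Cn$ entries, of which $O(n)$ come from wedges, the relative squared Frobenius error is at most $\exp(-(1-\varepsilon)N/(\mu_2rn))$.*
2. *(Exact recovery.) From $O(n)$ wedges and $(1+\varepsilon)\mu_2rn\log n$ uniform entries, the iterates converge geometrically to the tensor.*

*If $1<\mu_2\le\mu_1^{k-1}$, the constant $\mu_2r$ is optimal in both statements, for all estimators.*

The precise statements are Theorems 6 and 8. The constants hidden in $O(n)$ are polynomials of high degree in $\mu_1r$. For growing rank we therefore give a separate result, Theorem 9, which lowers the exponents of $\kappa_{\rm CP}$, $\mu$, $r$ and $\log n$ in (1).

### 1.2 Technical overview

- **A norm that permits sample reuse.** We measure the residual in an atomic norm whose atoms are products of bounded factors and one $L^s$ factor, with $s$ slightly above 2. Small discrepancy of the sample then controls all residuals at once (Lemma 5). Related norms appear in [15, 16], and the dual norm resembles the incoherent norms of [1, 17].
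- **Subspace estimation without a spectral gap.** We optimize over a convex relaxation of the incoherent projections, similar to the one in [14]. Following Guédon and Vershynin [13], we apply Grothendieck's inequality to the sampling error. This reduces the error in $L^2$.
- **Repair of slices.** A regression on each slice converts the $L^2$ gain into an $L^s$ gain. It needs only a weak lower isometry on the true row space, which is why the constant is sharp. Kelner et al. [18] alternate partial progress with repair by regression in matrix completion. Sharp error exponents of this type are familiar from community detection [19].

**Organization of the paper.** Section 2 fixes notation, and Section 3 lists the properties of the sample that we use. Section 4 gives the main algorithm and the matching bounds. Sections 5 and 6 treat growing rank and noise. The proofs are in the appendices.

## 2 Preliminaries

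**Tensor notation.** Let $k\ge3$ and $n\ge2$. A tensor is a real function on $[n]^k$. When a mode $j$ is under discussion, we write an index as $x=(i,\ell)$ with $i=x_j$ and $\ell\in[n]^{k-1}$. This defines the mode-$j$ unfolding. Its row $T(i,\cdot)$ is the *slice* $(j,i)$, and its columns are *fibers*.

**Definition 2 (Incoherence, as in [1]).** The class $\mathcal T(r,\mu_1,\mu_2)$ consists of the nonzero tensors whose mode-$j$ unfolding, for every $j$, has rank $r_j\le r$ and a compact SVD $U\Sigma V^\top$ with

$$\|U\|_{2,\infty}^2\le\mu_1r_j/n,\qquad \|V\|_{2,\infty}^2\le\mu_2r_j/n^{k-1}.$$

Here $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row.

**Normalization.** We write $\operatorname{av}$ for the uniform average over indices, and set $\langle f,g\rangle=\operatorname{av}fg$ and $\|f\|_u=(\operatorname{av}|f|^u)^{1/u}$. Thus $\|T\|_2=n^{-k/2}\|T\|_F$. A kernel $B$ acts by $(Bf)(i)=\operatorname{av}_{i'}B(i,i')f(i')$. Operator norms $\|\cdot\|$, singular values, the identity $I$ and the order $\preceq$ refer to this action.

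The tensor $H\times_jB$ is obtained by applying $B$ to each mode-$j$ fiber of $H$. We write it as $BH$ when the mode is clear, and put $H\times\mathbf B=H\times_1B_1\cdots\times_kB_k$.

Fix $T\in\mathcal T(r,\mu_1,\mu_2)$. Let $P_j$ be the orthogonal projection onto the column space of its mode-$j$ unfolding, and let $\mathcal V_j$ be the row space. Put $\nu=\mu_1r$ and $\nu'=\min\{\mu_2r,\nu^{k-1}\}$. Since $\mathcal V_j$ lies in the range of $\bigotimes_{a\ne j}P_a$, Definition 2 gives

$$\|P_j(i,\cdot)\|_2^2=P_j(i,i)\le\nu,\qquad |P_j(i,i')|\le\nu,\qquad \|v\|_\infty^2\le\nu'\|v\|_2^2\quad(v\in\mathcal V_j).\tag{2}$$

**Constants.** The letter $C$ denotes an absolute constant, and $C_k$, $C_{k,\varepsilon}$ depend only on their subscripts. Given $\varepsilon\in(0,1)$, set

$$\theta=\varepsilon/6,\qquad s=2/(1-\theta),$$

and fix $\gamma=\gamma(\varepsilon)\in(0,1)$ with $\gamma+\gamma\log(1/\gamma)\le\theta$.

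## 3 Wedge sampling and its deterministic properties

We use the model of [1]. Each entry belongs to the uniform sample $\Omega$ with probability $q$. In each mode $j$, each wedge $(i,\ell,i')$ with $i\le i'$ is sampled with probability $p$, and reveals $T(i,\ell)$ and $T(i',\ell)$. All choices are independent. Put

$$d=qn^{k-1},\qquad w=pn^k .$$

The expected number of revealed entries, counted with multiplicity, is $N=(d+kw)n$.

We encode the sample by the weight $\omega^0=q^{-1}\mathbf 1_\Omega$ on $[n]^k$ and by the following weights on $[n]^{k+1}$:

$$\omega_j^0(i,i',\ell)=p^{-1}\mathbf 1\{(\min(i,i'),\ell,\max(i,i'))\text{ is sampled in mode }j\}.$$

A *marginal* of a weight is its average over a set $\{x_a=i\}$. We *trim* a weight by setting it to zero on every such set whose marginal exceeds 8. The trimmed weights are denoted by $\omega$ and $\omega_j$.

**Definition 3.** Let $\omega\ge0$ be a weight on $[n]^m$ with all marginals at most 8, and let $\delta\in(0,1)$.

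- It is *$\delta$-mixing* if $|\langle\omega-1,f_1\otimes\cdots\otimes f_m\rangle|\le\delta$ whenever all $\|f_a\|_\infty\le1$.
- It is *$\delta$-expanding* if, for all $a\ne b$ and all $S,S'\subseteq[n]$ of densities $\alpha,\alpha'$,
$$\operatorname{av}\,\omega(x)\mathbf 1_S(x_a)\mathbf 1_{S'}(x_b)\le8\alpha\alpha'+\delta\max\{\alpha,\alpha'\}.$$

For the trimmed uniform weight, put $|v|_{j,i}^2=\operatorname{av}_\ell\omega(i,\ell)v(\ell)^2$. The slice $(j,i)$ is *good* if $|v|_{j,i}^2\ge\gamma\|v\|_2^2$ for all $v\in\mathcal V_j$, and *bad* otherwise.

**Proposition 4.** *Let $d,w\ge C_{k,\varepsilon}(\delta^{-2}+\nu^k)$ and $\beta=\exp(-(1-3\theta)d/\nu')$. With probability at least $1-C_kn^{-\theta}$, the weights $\omega,\omega_1,\dots,\omega_k$ are $\delta$-mixing, $\omega$ is $\delta$-expanding, and at most $k\lfloor n\beta\rfloor$ slices are bad.*

An *atom* on $[n]^m$ is a function $g(x_a)f_1(x_1)\cdots f_m(x_m)$ with $a\in[m]$ and all $\|f_b\|_\infty\le1$. Its cost is $\|g\|_s$. Let $\|H\|_\diamond$ be the infimum of the total cost over all representations of $H$ as a finite sum of atoms. This is a norm, and $\|H\|_2\le\|H\|_s\le\|H\|_\diamond$.

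**Lemma 5 (Unbounded test functions).**

*(a) If $\omega$ is $\delta$-mixing, then $|\langle(\omega-1)H,H'\rangle|\le19\delta^\theta\|H\|_\diamond\|H'\|_\diamond$ for all $H,H'$.*

*(b) Let $\omega$ be $\delta$-expanding, $a\ne b$ and $g\ge0$. Then $\bar g(i)=\operatorname{av}[\omega(x)g(x_a)\mid x_b=i]$ satisfies*
$$\|\bar g\|_{s/2}\le8\|g\|_1+18\delta^\theta\|g\|_{s/2}.$$

Proposition 4 and Lemma 5 are proved in Appendix A.

## 4 Completion at the sharp threshold

**Algorithm 1 (Residual wedge iteration).** The input is the sample, $\nu$ and $\varepsilon$. Set
$$X_0=0,\qquad \tau_0=2\nu^k\langle\omega,T^2\rangle^{1/2},\qquad \tau_t=2^{-t}\tau_0.$$
In round $t$, write $X=X_t$, $\tau=\tau_t$ and $R=T-X$. The steps use $T$ and $R$ only at sampled positions.

1. **Subspaces.** For each mode $j$, let $F_j$ maximize
$$\Phi_j(F)=\langle FX,X\rangle+2\langle FX,\omega R\rangle+\operatorname{av}_{i,i',\ell}\omega_j(i,i',\ell)F(i,i')R(i,\ell)R(i',\ell)$$
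over symmetric kernels with $0\preceq F\preceq I$, $\max_iF(i,i)\le\nu$ and $\|X-FX\|_s\le3\nu\tau$.
2. **Denoising.** Set $Y=(X+\omega R)\times\mathbf F$.
3. **Repair.** For each slice $(j,i)$, let the row $B_j(i,\cdot)\in[-\nu,\nu]^n$ minimize
$$\big|T(i,\cdot)-\operatorname{av}_{i'}B_j(i,i')Y(i',\cdot)\big|_{j,i}.$$
4. **Update.** Set $X_{t+1}=Y\times\mathbf B$.

Every round uses the same sample, and Steps 1 and 3 are convex programs.

**Theorem 6 (Weak and exact recovery).** *There is $D=C_{k,\varepsilon}(\mu_1r)^{Ck/\varepsilon}$ such that the following holds. Let $T\in\mathcal T(r,\mu_1,\mu_2)$ and $d,w\ge D$. Put*

$$\zeta_*=\begin{cases}0&\text{if }d\ge(1+\varepsilon)\mu_2r\log n,\\ \exp\!\big(-(1-\varepsilon)d/(2\mu_2r)\big)&\text{otherwise.}\end{cases}$$

*With probability at least $1-C_kn^{-\varepsilon/6}$, simultaneously for all $\zeta\in(0,1]$ with $\zeta\ge\zeta_*$, Algorithm 1 satisfies*

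$$\|X_t-T\|_F\le\zeta\|T\|_F\qquad\text{at }t=\lceil\log_2(3\nu^k/\zeta)\rceil .$$

*This accuracy is reached with a number of arithmetic operations polynomial in $n^k$ and $\log(1/\zeta)$.*

Taking $w=D$ and adjusting $\varepsilon$ gives both parts of Theorem 1. In particular, relative error $\zeta$ costs $O(Dn+\mu_2rn\log(1/\zeta))$ entries. For fixed parameters, [1, Theorem 8] uses order $\zeta^{-2}n\log n$.

The proof, in Appendix B, rests on a deterministic statement.

**Proposition 7 (One round).** *There is $K_0\le C_{k,\varepsilon}\nu^{Ck}$ with the following property. Let $\eta=\delta^{\theta/2}$ and $\beta\ge0$. Suppose that $\omega,\omega_1,\dots,\omega_k$ are $\delta$-mixing, $\omega$ is $\delta$-expanding, and at most $k\beta n$ slices are bad. For every $X$ with $\|T-X\|_\diamond\le\tau$, the output $X^+$ of one round satisfies*

$$\|T-X^+\|_\diamond\le K_0\big(\eta\tau+\beta^{1/s}\|T\|_2\big).$$

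*This remains true if each observed value is perturbed by at most $\eta^2\tau$, and if Steps 1 and 3 are solved only to additive accuracies $\eta^2\tau^2$ and $\eta\tau$.*

The next result, proved in Appendix C, shows that Theorem 6 is sharp already at condition number one.

**Theorem 8 (Lower bound).** *Fix $k,r,\varepsilon$ and $1<\mu_2\le\mu_1^{k-1}$, and let $n\to\infty$. There is a random $T\in\mathcal T(r,\mu_1,\mu_2)$, whose unfoldings have all nonzero singular values equal, with the following property. For any rates $p,q$ with $N\le(1-\varepsilon)\mu_2rn\log n$, every estimator $\hat T$ satisfies, with probability $1-o(1)$,*

$$\|\hat T-T\|_F^2\ge\tfrac14\exp\!\Big(-\frac N{\mu_2rn}\Big)\|T\|_F^2 .$$

This is optimality over the class $\mathcal T(r,\mu_1,\mu_2)$. We do not claim the best constant for subclasses such as symmetric tensors.

## 5 Exact recovery with growing rank

Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest nonzero singular values among all unfoldings of $T$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. For orthogonal projections $Q_1,\dots,Q_k$, define the orthogonal projection

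$$\Pi_{\mathbf Q}=Q_1\otimes\cdots\otimes Q_k+\sum_{j}Q_1\otimes\cdots\otimes(I-Q_j)\otimes\cdots\otimes Q_k .$$

The next algorithm starts from the initializer of [1]. It applies a power step as in [22] to freshly sampled residuals as in [21], and ends with a Gauss–Newton iteration similar to [23]. The weights in this section are not trimmed.

**Algorithm 2.** The input is the ranks $r_j$, the wedges, and $2J+1$ independent uniform batches of rate $q$.

1. **Initialization.** Let $Q_j$ project onto the top $r_j$ eigenvectors of $Z_j(i,i')=\operatorname{av}_\ell\omega_j^0(i,i',\ell)T(i,\ell)T(i',\ell)$. Set $X=0$.
2. **Power steps.** Repeat $J$ times, each time with two new batches of weights $\omega',\omega''$. Put $R=T-X$. Let $Q_j'$ project onto the top $r_j$ left singular vectors of the mode-$j$ unfolding of $(X+\omega'R)\times_{a\ne j}Q_a$. Replace $X$ by $(X+\omega''R)\times\mathbf Q'$.
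3. **Gauss–Newton steps.** Let $\omega^0$ be the weight of the last batch, and repeat the following. Let $Q_j$ project onto the top $r_j$ left singular vectors of the mode-$j$ unfolding of $X$. Replace $X$ by the minimizer of $\langle\omega^0,(H-T)^2\rangle$ over $H$ in the range of $\Pi_{\mathbf Q}$.

**Theorem 9 (Growing rank).** *Let $T\in\mathcal T(r,\mu_1,\mu_2)$, let $J=\lceil C_k\log n\rceil$, and suppose*

$$w\ge C_k\kappa^4\mu_1\mu_2r^2\log n,\qquad d\ge C_k\kappa^2(\mu_1r)^{k-1}\log n .$$

*With probability $1-O_k(n^{-3})$, for every $t\ge0$, the output of Algorithm 2 after $t$ Gauss–Newton steps satisfies $\|X-T\|_F\le2^{-t}\|T\|_F$.*

The proof is in Appendix D. The tensors covered by (1) have $\mu_1\le2\mu$, $\mu_2\le2\mu^2$ and $\kappa\le3\kappa_{\rm CP}$ [1, Lemma 4 and Appendix D.1]. For them, Theorem 9 replaces (1) by

$$O\big(\kappa_{\rm CP}^4\mu^3r^2\,n\log n+\kappa_{\rm CP}^2\mu^2r^2\,n\log^2n\big).$$

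## 6 Extension to noisy tensor completion

**Theorem 10 (Stability).** *Suppose each observed value is perturbed by at most $\sigma$, in a way that may depend on the sample. Then Theorem 6 holds for all $\zeta$ that also satisfy $\zeta\ge D\sigma/\|T\|_2$.*

The noise may thus be a constant fraction of the root mean square entry $\|T\|_2$. By comparison, [1, Theorem 12] requires Gaussian noise of standard deviation $O(n^{-1/2}\|T\|_2)$. In that range their error bound is smaller than ours, because it exploits independence of the noise. Theorem 10 is proved in Appendix B.

## Appendix A. Proofs of Proposition 4 and Lemma 5

### A.1 Preliminaries

We use three standard inequalities.

*Matrix Chernoff* [24, Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite $h\times h$ matrices of norm at most $L$, with $\mathbb ES=I$. For $0<y<1$,
$$\mathbb P\{\lambda_{\min}(S)\le y\}\le h\exp\big(-(1-y+y\log y)/L\big).$$

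*Matrix Bernstein* [24, Theorem 1.6]. Let $S_a$ be independent centered $h_1\times h_2$ matrices of norm at most $L$. Suppose $\sum\mathbb ES_aS_a^\top$ and $\sum\mathbb ES_a^\top S_a$ have norm at most $v$. Then
$$\mathbb P\Big\{\Big\|\sum S_a\Big\|\ge y\Big\}\le(h_1+h_2)\exp\Big(-\frac{y^2}{2v+2Ly/3}\Big).$$

*Grothendieck* (see [13]). For a real matrix $M$ and Euclidean vectors $u_i,v_{i'}$ of length at most one,
$$\Big|\sum M_{ii'}\,u_i\cdot v_{i'}\Big|\le2\max_{f,g\in\{\pm1\}^n}\Big|\sum M_{ii'}f_ig_{i'}\Big|.$$

### A.2 Proof of Proposition 4

Trimming and the edge count below follow the usual treatment of sparse random graphs [20].

**Mixing.** Consider an untrimmed weight on $[n]^m$. Put $d'=d$ for the uniform weight and $d'=w$ for a wedge weight. Its discrepancy against a fixed product of sign vectors is a sum of independent centered terms, one for each entry or wedge. The terms are bounded by $2/(d'n)$ and have total variance at most $4/(d'n)$.

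Let $\delta_0=\delta/(2k+3)$. By Bernstein's inequality, the discrepancy exceeds $\delta_0$ with probability at most $2e^{-\delta_0^2d'n/10}$. A union bound over the $2^{mn}$ sign choices leaves failure probability at most $e^{-n}$. By multilinearity, the bound extends to factors with values in $[-1,1]$.

Suppose the indices trimmed in one coordinate have density $\alpha$ and carry mass $M$. Then $8\alpha\le M\le\alpha+\delta_0$, so $M\le2\delta_0$. Hence the trimmed weight has discrepancy at most $(2m+1)\delta_0\le\delta$.

**Expansion.** Since $\omega\le\omega^0$, it suffices to bound the number $Z$ of $x\in\Omega$ with $x_a\in S$ and $x_b\in S'$, for nonempty $S,S'$. Put $h=\max\{|S|,|S'|\}$. The variable $Z$ is binomial with mean $M=d|S||S'|/n\le dh^2/n$, and we need $Z\le y:=8M+\delta dh$. Chernoff's bound gives $\mathbb P\{Z\ge y\}\le e^{-y\Lambda}$, where
$$\Lambda=\log\frac y{eM}\ge\max\Big\{1,\log\frac{\delta n}{eh}\Big\}\ge\frac{\log(en/h)}{3+\log(1/\delta)} .$$
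As $\delta d\ge6(3+\log(1/\delta))$, this probability is at most $(en/h)^{-6h}$. There are at most $(en/h)^{2h}$ pairs $S,S'$ with a given $h$, and $(en/h)^h\ge n$. Summing over $h,a,b$ gives failure probability at most $k^2n^{-3}$.

**Bad slices.** Let $\phi(\ell)\in\mathbb R^{r_j}$ list the values at $\ell$ of an orthonormal basis of $\mathcal V_j$. By (2), its squared length is at most $\nu'$. Before trimming, the Gram matrix of slice $(j,i)$ is
$$d^{-1}\sum_{\ell:(i,\ell)\in\Omega}\phi(\ell)\phi(\ell)^\top,$$
which has mean $I$. Let $\mathcal E_{j,i}$ be the event that its least eigenvalue is below $\gamma$. Matrix Chernoff gives $\mathbb P(\mathcal E_{j,i})\le re^{-(1-\theta)d/\nu'}$.

Let $n_{j,i}$ count the points of $\Omega$ in the slice, and put
$$\xi_{j,i}=\mathbf 1_{\mathcal E_{j,i}}+k\,n_{j,i}\mathbf 1\{n_{j,i}>8d\}.$$
A bad slice either satisfies $\mathcal E_{j,i}$ or lost a point in trimming. Each deleted point lies in $k$ slices. So at most $\sum_{j,i}\xi_{j,i}$ slices are bad.

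We have $\mathbb Ee^{n_{j,i}}\le e^{2d}$, and $z^2\le3e^{z-4d}$ for $z>8d$. Since $\xi_{j,i}$ is an integer, $r\le\nu$ and $d\ge C_{k,\varepsilon}\nu\nu'$,
$$\mathbb E\xi_{j,i}\le\mathbb E\xi_{j,i}^2\le2re^{-(1-\theta)d/\nu'}+6k^2e^{-2d}\le e^{-(1-2\theta)d/\nu'}\le\min\{\beta/2,\beta^{1+\theta}\}.$$
For fixed $j$, the variables $\xi_{j,i}$ are independent. Put $y=\lfloor n\beta\rfloor+1\ge\max\{1,n\beta\}$. Chebyshev's inequality gives
$$\mathbb P\Big\{\sum_i\xi_{j,i}\ge y\Big\}\le\frac{4n\beta^{1+\theta}}{y^2}\le\frac{4n\beta^{1+\theta}}{(n\beta)^{1+\theta}}=4n^{-\theta}.$$
A union bound over $j$ completes the proof. ∎

### A.3 Proof of Lemma 5

(a) By bilinearity, we may assume $HH'=g(x_a)h(x_b)\prod_cf_c(x_c)$ with $\|g\|_s=\|h\|_s=1$ and $\|f_c\|_\infty\le1$. Here $a=b$ is allowed. Let $G$ be the set where $|g(x_a)|^s$ and $|h(x_b)|^s$ are both at most $1/\delta$.

The function $\mathbf 1_GHH'$ is a product of functions of one variable. By mixing, it contributes at most $\delta\cdot\delta^{-2/s}=\delta^\theta$.

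The weight $\omega+1$ has marginals at most 9, so by Markov's inequality it gives $G^c$ mass at most $18\delta$. Hölder's inequality with exponents $s,s,1/\theta$ bounds the contribution of $G^c$ by $9^{2/s}(18\delta)^\theta\le18\delta^\theta$.

(b) Put $u=s/2$. Its conjugate exponent is $u'=1/\theta\ge u$, and $(u-1)(u'-1)=1$. By duality, it suffices to bound $\operatorname{av}\omega(x)g(x_a)h(x_b)$ for $h\ge0$ and $\|g\|_u=\|h\|_{u'}=1$.

Let $\alpha(y)$ and $\alpha'(z)$ be the densities of $\{g>y\}$ and $\{h>z\}$. Then $\int_0^\infty y^{u-1}\alpha(y)\,dy\le1$ and $\int_0^\infty z^{u'-1}\alpha'(z)\,dz\le1$. The quantity to be bounded is the integral over $y,z>0$ of
$$\operatorname{av}\,\omega(x)\mathbf 1\{g(x_a)>y,\ h(x_b)>z\}\le\min\{8\alpha,\ 8\alpha',\ 8\alpha\alpha'+\delta(\alpha+\alpha')\}.$$

Let $L=\delta^{-\theta}$. By the first two bounds, the regions $z\le y^{u-1}/L$ and $y\le z^{u'-1}/L$ contribute at most $8/L$ each. Outside them, $z<(Ly)^{u-1}$ and $y<(Lz)^{u'-1}$. There the third bound integrates to at most
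$$8\|g\|_1\|h\|_1+\delta(L^{u-1}+L^{u'-1})\le8\|g\|_1+2\delta^\theta .$$
Adding the three contributions proves (b). ∎

## Appendix B. Proofs of Proposition 7 and Theorems 6 and 10

In this appendix, $K$ denotes a quantity at most $C_{k,\varepsilon}\nu^{Ck}$, which may change from line to line.

### B.1 Bounded kernels

**Lemma 11.** *Let $B_1,\dots,B_k$ be kernels with entries in $[-\nu,\nu]$. Put $\Delta_j=T-T\times_jB_j$ and $\rho_j^B(i)=\|\Delta_j(i,\cdot)\|_2$.*

*(a) For every $H$, we have $\|H\times_jB_j\|_\diamond\le\nu\|H\|_\diamond$ and $\|H\times\mathbf B\|_\diamond\le\nu^k\|H\|_1$.*

*(b) We have $\|\rho_j^B\|_s\le\|\Delta_j\|_s\le K\|\rho_j^B\|_s$ and $\|\Delta_j\|_\diamond\le K\|\Delta_j\|_s$.*

*(c) We have $|T-T\times\mathbf B|(x)\le K\sum_j\rho_j^B(x_j)$ and $\|T-T\times\mathbf B\|_\diamond\le K\sum_j\|\rho_j^B\|_s$.*

*Proof.* The bound $\|B_jf\|_\infty\le\nu\|f\|_1$ shows that $B_j$ maps an atom to an atom of at most $\nu$ times the cost. Also, $(H\times\mathbf B)(x)=\operatorname{av}_yH(y)\prod_aB_a(x_a,y_a)$ is an average of atoms of cost $\nu^k|H(y)|$. This proves (a).

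Each slice $\Delta_j(i,\cdot)$ lies in $\mathcal V_j$, so (2) gives the first claim of (b). For any kernels $B'_a$ bounded by $\nu$,
$$(\Delta_j\times_{a\ne j}B_a')(x)=\operatorname{av}_\ell\,\Delta_j(x_j,\ell)\prod_{a\ne j}B_a'(x_a,\ell_a).$$
This is at most $\nu^{k-1}\rho_j^B(x_j)$ in absolute value. Its $\diamond$-norm is at most $\nu^{k-1}\operatorname{av}_\ell\|\Delta_j(\cdot,\ell)\|_s\le\nu^{k-1}\|\Delta_j\|_s$. The choice $B'_a=P_a$ leaves $\Delta_j$ unchanged and completes (b). Part (c) follows from the same two bounds and the telescoping identity
$$T-T\times\mathbf B=\sum_j\Delta_j\times_{a<j}B_a\times_{a>j}P_a .\qquad∎$$

### B.2 Proof of Proposition 7

Recall that $\delta^\theta=\eta^2$ and $\|R\|_\diamond\le\tau$.

**Step 1: the subspace programs.** Fix $j$, and write $P=P_j$, $F=F_j$ and $G=P-F$. Since $X-PX=PR-R$ has $s$-norm at most $2\nu\tau$, the kernel $P$ is feasible. The objective is linear, so $\Phi_j(G)\le0$.

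The kernel $F$ is positive semidefinite with diagonal at most $\nu$, so all its entries are bounded by $\nu$. Its feasibility gives
$$\|T-FT\|_s\le\|X-FX\|_s+\|R-FR\|_s\le5\nu\tau.\tag{3}$$
As $GX=(T-FT)-GR$, Lemma 11(a) and (b) yield $\|GX\|_\diamond\le K\tau$.

Expanding $T=X+R$ gives
$$\Phi_j(G)-\langle GT,T\rangle=2\langle GX,(\omega-1)R\rangle+\operatorname{av}(\omega_j-1)G(i,i')R(i,\ell)R(i',\ell).\tag{4}$$
By Lemma 5(a), the first term on the right is at most $K\eta^2\tau^2$ in absolute value.

For the second term, let $f,g$ be sign vectors. The functions $f(i)R(i,\ell)$ and $g(i')R(i',\ell)$ on $[n]^{k+1}$ have $\diamond$-norm at most $\tau$. Lemma 5(a) gives
$$\big|\operatorname{av}(\omega_j-1)f(i)g(i')R(i,\ell)R(i',\ell)\big|\le19\eta^2\tau^2 .$$
Both $P$ and $F$ are Gram matrices of vectors of length at most $\sqrt\nu$. By Grothendieck's inequality, the second term in (4) is at most $76\nu\eta^2\tau^2$ in absolute value.

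Using $(I-F)^2\preceq I-F$, $PT=T$ and $\Phi_j(G)\le0$, we conclude that
$$\|T-FT\|_2^2\le\langle GT,T\rangle\le K\eta^2\tau^2 .$$
Together with (3), this says that
$$\|\rho_j^F\|_2\le K\eta\tau,\qquad\|\rho_j^F\|_s\le5\nu\tau.\tag{5}$$

**Step 2: denoising.** We have $Y=T\times\mathbf F+((\omega-1)R)\times\mathbf F$. Each entry of the second term pairs $(\omega-1)R$ with an atom of cost $\nu^k$, so it is at most $19\nu^k\eta^2\tau$ in absolute value. Lemma 11(c) gives
$$|T-Y|(x)\le K\Big(\eta\tau+\sum_a\rho_a^F(x_a)\Big).$$
Put $\psi_j(\ell)=\operatorname{av}_i|T-Y|(i,\ell)$. Averaging and using (5), we get
$$\|T-Y\|_1\le K\eta\tau,\qquad\psi_j(\ell)\le K\Big(\eta\tau+\sum_{a\ne j}\rho_a^F(\ell_a)\Big).\tag{6}$$

**Step 3: repair.** Fix a slice $(j,i)$. For $c\in[-\nu,\nu]^n$, write $cH=\operatorname{av}_{i'}c(i')H(i',\cdot)$. Then $|cY-cT|\le\nu\psi_j$ pointwise. The choice $c=P_j(i,\cdot)$ has $cT=T(i,\cdot)$, so the optimal value in Step 3 is at most $\nu|\psi_j|_{j,i}$. Hence
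$$\big|(T-B_jT)(i,\cdot)\big|_{j,i}\le2\nu|\psi_j|_{j,i}.\tag{7}$$
The function on the left lies in $\mathcal V_j$. If the slice is good, (6) and (7) imply
$$\rho_j^B(i)^2\le K\Big(\eta^2\tau^2+\sum_{a\ne j}\operatorname{av}\big[\omega(x)\rho_a^F(x_a)^2\mid x_j=i\big]\Big).$$
By Lemma 5(b) and (5), each conditional average, as a function of $i$, has $(s/2)$-norm at most
$$8\|\rho_a^F\|_2^2+18\eta^2\|\rho_a^F\|_s^2\le K\eta^2\tau^2 .$$
For a bad slice we use $T-B_jT=(P_j-B_j)T$, which gives $\rho_j^B(i)\le2\nu\|T\|_2$. The bad indices have density at most $k\beta$. Therefore
$$\|\rho_j^B\|_s\le K\big(\eta\tau+\beta^{1/s}\|T\|_2\big).\tag{8}$$

**Step 4: the update.** Write
$$T-X^+=(T-T\times\mathbf B)+(T-Y)\times\mathbf B.$$
Lemma 11(c) and (8) bound the first term, and Lemma 11(a) and (6) bound the second. This proves the stated inequality.

**Perturbations.** Suppose the observations are perturbed by at most $\sigma\le\eta^2\tau$. Any weight with marginals at most 8 satisfies $\langle\omega,|H|\rangle\le8\|H\|_\diamond$. So $\Phi_j(G)$ changes by at most $K\sigma(\tau+\sigma)\le K\eta^2\tau^2$, for every feasible $F$. Given $\mathbf F$, each entry of $Y$ changes by at most $8\nu^k\sigma$. Given $Y$, the objective in Step 3 changes by at most $\sqrt8\,\sigma$.

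These changes and the permitted optimization errors only enlarge $K$ in (5) and (6), and add at most $K\eta\tau$ to the right side of (7). The conclusion is unaffected. ∎

### B.3 Proof of Theorems 6 and 10

Theorem 6 is the case $\sigma=0$ of Theorem 10. Enlarge $K_0$ so that $K_0\ge2\nu^k$, and set $\eta=1/(4K_0)$ and $\delta=\eta^{2/\theta}$. Choose $D$ at least as large as the threshold in Proposition 4, and such that
$$D\ge3\eta^{-2},\qquad e^{\theta D/\nu'}\ge12K_0 .$$
Since $\delta^{-2}=(4K_0)^{24/\varepsilon}$ and $\nu'\le\nu^{k-1}$, a value of the stated form suffices. We work on the event of Proposition 4.

**Initialization.** Lemma 11(a) gives $\|T\|_\diamond=\|T\times\mathbf P\|_\diamond\le\nu^k\|T\|_2$. By Lemma 5(a),
$$\big|\langle\omega,T^2\rangle-\|T\|_2^2\big|\le19\eta^2\nu^{2k}\|T\|_2^2\le\|T\|_2^2/2 .$$
The noise satisfies $\sigma\le\eta^2\zeta\|T\|_2/3\le\|T\|_2/192$, and changes $\langle\omega,T^2\rangle^{1/2}$ by at most $\sqrt8\,\sigma$. Hence
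$$\|T-X_0\|_\diamond\le\nu^k\|T\|_2\le\tau_0\le3\nu^k\|T\|_2 .$$

**Bad slices.** If $d\ge(1+\varepsilon)\mu_2r\log n$, then $n\beta<1$, because $(1-\varepsilon/2)(1+\varepsilon)>1$. No slice is bad, and we apply Proposition 7 with $\beta=0$. Otherwise $\zeta\ge e^{-(1-6\theta)d/(2\nu')}$, and
$$K_0\beta^{1/s}\le K_0e^{-(1-4\theta)d/(2\nu')}\le K_0e^{-\theta d/\nu'}\zeta\le\zeta/12 .$$

**Induction.** For $t'<t$ we have $\tau_{t'}\ge\zeta\|T\|_2/3$, and so $\sigma\le\eta^2\tau_{t'}$. If $\|T-X_{t'}\|_\diamond\le\tau_{t'}$, Proposition 7 gives
$$\|T-X_{t'+1}\|_\diamond\le\tau_{t'}/4+\zeta\|T\|_2/12\le\tau_{t'+1}.$$
Therefore $\|T-X_t\|_2\le\tau_t\le\zeta\|T\|_2$.

**Running time.** The quantities $\nu$, $1/\eta$, $1/p$ and $1/q$ are at most $n^k$, since $D\le w\le n^k$. Step 3 minimizes a convex function over a box. In round $t'$, put $\xi=2^{-t'}/8$. Since $\|X\|_\diamond\le2\tau_0$, the kernel $(1-\xi)P_j+\xi I/(2n)$ has spectrum in $[\xi/(2n),1-\xi/2]$, has diagonal at most $\nu-\xi/2$, and meets the last constraint of Step 1 with slack $\nu\tau/2$.

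The feasible set of Step 1 therefore contains a ball of radius $2^{-t'}n^{-O(k)}$. It is bounded and has an efficient separation oracle. The ellipsoid method [25] reaches the accuracies allowed in Proposition 7 with a number of operations polynomial in $n^k$ and $t'$. ∎

## Appendix C. Proof of Theorem 8

We combine the block tensor of [1, Appendix C.3] with the missing-row argument of [2].

**The tensor.** Let $h=\lceil n/(r\mu_2^{1/(k-1)})\rceil$. For large $n$ we can choose $r$ disjoint blocks of size $h$ in $[n]$, labeled by $\mathbb Z/r\mathbb Z$. Let $T_0(x)=1$ if all coordinates of $x$ lie in blocks and their labels sum to zero, and let $T_0(x)=0$ otherwise. Put $T(x)=z(x_1)T_0(x)$, with $z$ uniform on $\{\pm1\}^n$.

Apart from zero rows and columns, each unfolding of $T_0$ is a direct sum of $r$ all-ones matrices of size $h\times m$, where $m=r^{k-2}h^{k-1}$. Its $r$ nonzero singular values are equal, and
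$$\|U\|_{2,\infty}^2=1/h\le\mu_1r/n,\qquad\|V\|_{2,\infty}^2=1/m\le\mu_2r/n^{k-1}.$$
The signs preserve these facts, so $T\in\mathcal T(r,\mu_1,\mu_2)$.

**Unseen slices.** There are $rh$ nonzero mode-1 slices. Call one *unseen* if none of its $m$ nonzero entries is revealed. By symmetry, all are unseen with the same probability $\pi$. Each entry belongs to $kn$ wedges. Also $m=(1+O(1/n))n^{k-1}/(\mu_2r)$ and $d,w=O(\log n)$. Thus
$$\pi\ge(1-q)^m(1-p)^{knm}=(1-o(1))e^{-N/(\mu_2rn)},$$
and in particular $rh\pi\to\infty$.

At most $m$ wedges meet the supports of two given mode-1 slices. So both are unseen with probability at most $\pi^2(1-p)^{-m}=(1+o(1))\pi^2$. By Chebyshev's inequality, there are $(1+o(1))rh\pi$ unseen slices with probability $1-o(1)$.

**The error.** Condition on the observations and on any randomness of the estimator. The signs of the unseen slices are then independent and uniform. For each such slice, at least one of the two signs makes the squared Frobenius error on that slice at least $m$. With probability $1-o(1)$, this happens for at least a third of the unseen slices. Dividing by $\|T\|_F^2=rhm$ proves the theorem. ∎

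## Appendix D. Proof of Theorem 9

Since $q\le1$, the hypothesis on $d$ implies $\nu\le n$ and $\kappa\le n^{k/2}$. Write $H_{(j)}$ for the mode-$j$ unfolding of $H$, viewed as a kernel. For a kernel $A$ with rows indexed by $[n]$, and for a tensor $H$, define
$$\|A\|_{\rm inc}=\max\Big\{\|A\|,\ \nu^{-1/2}\max_i\|A(i,\cdot)\|_2\Big\},\qquad[H]=\max_{\emptyset\ne S\subseteq[k]}\ \max_{x_S}\ \nu^{-|S|/2}\|H(x_S,\cdot)\|_2 .$$
Then $\|P_j\|_{\rm inc}\le1$, $\|AB\|_{\rm inc}\le\|A\|_{\rm inc}\|B\|$ and $\|H\|_2\le\sqrt\nu\,[H]$. Moreover,
$$[H\times\mathbf A]\le\max_j\|H_{(j)}\|\prod_a\|A_a\|_{\rm inc}.\tag{9}$$
To see this, choose $j\in S$ and contract mode $j$ with $A_j(x_j,\cdot)$. The result has 2-norm at most $\sqrt\nu\|A_j\|_{\rm inc}\|H_{(j)}\|$. Each other mode in $S$ costs a factor $\sqrt\nu\|A_a\|_{\rm inc}$, and each mode outside $S$ costs a factor $\|A_a\|$.

### D.1 Concentration after a delocalized projection

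**Lemma 12.** *Fix a tensor $R$ and orthogonal projections $Q_a$ with $\|Q_a\|_{\rm inc}\le2$. Let $\omega'$ be the weight of an independent batch, and let $E$ be the mode-$j$ unfolding of $((\omega'-1)R)\times_{a\ne j}Q_a$. With probability at least $1-n^{-10}$,*
$$\|E\|_{\rm inc}\le C_k[R]\sqrt{\nu^{k-1}\log n/d}.$$

*Proof.* Assume $[R]=1$, and put $\lambda=(4\nu)^{k-1}/d$, so that $\lambda\log n\le1$. Let $\phi(\ell)$ list the values of an orthonormal basis of the range of $\bigotimes_{a\ne j}Q_a$. Its squared length is at most $(4\nu)^{k-1}$. In this basis, row $i$ of $E$ is
$$E_i=d^{-1}\sum_\ell\big(\mathbf 1\{(i,\ell)\in\Omega\}-q\big)R(i,\ell)\phi(\ell).$$
Since $\|R\|_\infty\le\nu^{k/2}$ and $\|R(i,\cdot)\|_2^2\le\nu$, the summands have length at most $\sqrt\nu\lambda$ and total second moment at most $\nu\lambda$. Matrix Bernstein bounds the length of every $E_i$ by $C_k\sqrt{\nu\lambda\log n}$.

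The norm $\|E\|$ is the spectral norm of the matrix with rows $E_i/\sqrt n$. Since $\nu\le n$, its summands have norm at most $\lambda$, and its left variance is at most $\lambda$. Its right variance is bounded by
$$d^{-1}\operatorname{av}_\ell\|R(\cdot,\ell)\|_2^2\,\phi(\ell)\phi(\ell)^\top\preceq\lambda I .$$
Matrix Bernstein gives $\|E\|\le C_k\sqrt{\lambda\log n}$. ∎

### D.2 Initialization and power steps

We use [1, Theorem 7] in the following form. Let $U$ be the left singular matrix of the mode-$j$ unfolding, and let $\hat U$ contain the top $r_j$ eigenvectors of $Z_j$. If $w\ge C\kappa^4\mu_1\mu_2r^2\log n$, then with probability $1-O(n^{-3})$ there is an orthogonal $O$ such that, in the usual matrix norms,
$$\|\hat UO-U\|\le1/2,\qquad\|\hat UO-U\|_{2,\infty}\le\|U\|_{2,\infty}.$$
It follows that $\|Q_j-P_j\|\le1/2$ and $\|Q_j\|_{\rm inc}\le2$ for every $j$.

By (9), $[T]=[T\times\mathbf P]\le\sigma_{\max}$. We show that a power step started with $[R]\le\tau\le\sigma_{\max}$ ends with $[T-X^+]\le\tau/2$. Condition on the earlier batches. By the hypothesis on $d$, the bound in Lemma 12 is at most $c\tau/\kappa$, where $c=c(k)$ is as small as we wish.

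**The subspaces.** The unfolding used to define $Q'_j$ is $M=A+E$, where $A$ is the unfolding of $T\times_{a\ne j}Q_a$ and $E$ is as in Lemma 12. We have $P_jA=A$. On the range of $P_a$, the map $Q_a$ shrinks norms by a factor of at most two, so $\sigma_{r_j}(A)\ge2^{1-k}\sigma_{\min}$. Since $\|E\|\le c\sigma_{\min}$, we get $\sigma_{r_j}(M)\ge2^{-k}\sigma_{\min}$.

Let $M_0^\dagger$ be the pseudoinverse of the best rank-$r_j$ approximation of $M$. Then $Q_j'=MM_0^\dagger$, and
$$\|(I-P_j)Q_j'\|_{\rm inc}=\|(I-P_j)EM_0^\dagger\|_{\rm inc}\le2^{k+1}c\tau/\sigma_{\max}.$$
The two projections have equal rank, so
$$\|P_j(I-Q_j')\|_{\rm inc}\le\|P_j(I-Q_j')\|=\|(I-P_j)Q_j'\|.$$
As $Q_j'-P_j=(I-P_j)Q_j'-P_j(I-Q_j')$, we obtain
$$\|Q_j'-P_j\|_{\rm inc}\le2^{k+2}c\tau/\sigma_{\max}\le1 .$$

**The tensor.** Let $H=((\omega''-1)R)\times\mathbf Q'$. The projections $Q'_j$ are independent of $\omega''$, so Lemma 12 gives $\|H_{(j)}\|\le c\tau$ for all $j$. Now
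$$T-X^+=(T\times\mathbf P-T\times\mathbf Q')-H\times\mathbf Q'.$$
Telescope the first difference over the modes and apply (9). For small $c$,
$$[T-X^+]\le k\,2^{k-1}2^{k+2}c\tau+2^kc\tau\le\tau/2 .$$

After $J$ steps, outside an event of probability $2kJn^{-10}$,
$$\|T-X\|_2\le\sqrt n\,2^{-J}\sigma_{\max}\le c'n^{-k/2}\sigma_{\min}.\tag{10}$$
Here $c'=c'(k)$ can be made as small as we wish by increasing the constant in $J$.

### D.3 Completion of the proof

For the last batch, put $|H|=\langle\omega^0,H^2\rangle^{1/2}$. We always have $|H|\le n^{k/2}\|H\|_2$. Since
$$\Pi_{\mathbf P}\preceq\sum_jP_1\otimes\cdots\otimes I\otimes\cdots\otimes P_k,$$
with $I$ in position $j$, the kernel of $\Pi_{\mathbf P}$ has diagonal at most $kn\nu^{k-1}$. Matrix Chernoff with $L=k\nu^{k-1}/d$ and $y=1/4$ shows that, with probability at least $1-n^{-10}$,
$$|H|\ge\|H\|_2/2\quad\text{on the range of }\Pi_{\mathbf P}.\tag{11}$$
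The rest of the argument is deterministic.

Suppose $\tau=\|T-X\|_2\le c'n^{-k/2}\sigma_{\min}$, and let $Q_j$ be as in Step 3. By the Eckart–Young theorem, $\|X-Q_jX\|_2\le\tau$. Hence
$$\|T-Q_jT\|_2\le2\tau,\qquad\|Q_j-P_j\|=\|(I-Q_j)P_j\|\le2\tau/\sigma_{\min}.$$
It follows that $\|\Pi_{\mathbf Q}-\Pi_{\mathbf P}\|\le C_k\tau/\sigma_{\min}$. For $H$ in the range of $\Pi_{\mathbf Q}$, applying (11) to $\Pi_{\mathbf P}H$ gives
$$|H|\ge\big(\tfrac12-2n^{k/2}\|\Pi_{\mathbf Q}-\Pi_{\mathbf P}\|\big)\|H\|_2\ge\|H\|_2/4 .$$

The projection $I-\Pi_{\mathbf Q}$ is the sum of those tensor products of the $Q_a$ and $I-Q_a$ that have at least two factors of the second kind. Therefore
$$\|T-\Pi_{\mathbf Q}T\|_2^2\le\sum_{j<a}\|T\times_j(I-Q_j)\times_a(I-Q_a)P_a\|_2^2\le k^2\big(4\tau^2/\sigma_{\min}\big)^2 .$$
By its minimality, the next iterate satisfies
$$\|X^+-\Pi_{\mathbf Q}T\|_2\le4|X^+-\Pi_{\mathbf Q}T|\le8|T-\Pi_{\mathbf Q}T|.$$
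Combining the last two displays,
$$\|X^+-T\|_2\le C_kn^{k/2}\tau^2/\sigma_{\min}\le\tau/2 .$$
By (10) and induction, every Gauss–Newton step at least halves the error. The starting error is at most $\sigma_{\min}\le\|T\|_2$, and the total failure probability is $O_k(n^{-3})$. ∎
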